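# The Marginal Cost of One More Vehicle in Preemptive Stochastic EV Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much one vehicle can change the optimal cost in the menu-based stochastic charging model of Shao, Harirchi, Dave and Gupta. Prices lie in $[0,1]$, and the menu offers at most $M$ units of energy within at most $N$ slots. With known arrivals, the change is at most $M$. With independent random arrivals, we show that the worst-case Lipschitz constant of the value function is bounded, linear, or at least exponential in the horizon $T$, and we determine which case holds for every $(M,N)$. For the fifteen-item menu used in the experiments of Shao et al., it is $2^{\Theta(T)}$ under a power ceiling, and $2^{2^{\Theta(T)}}$ under a ceiling and a floor.

## 1 Introduction

A parked electric vehicle (EV) usually needs power for only part of its stay. An aggregator can use this slack to buy cheap energy while keeping the total load within a band agreed with the grid. Shao et al. [1] model this task as a dynamic program in which each vehicle selects an energy demand and a deadline from a menu.

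Their analysis of fitted value iteration uses Lipschitz continuity of the value function, with a constant that grows exponentially in the horizon. This constant bounds the marginal cost of a vehicle. One might expect the exponential growth to be an artifact, since an extra unit of energy seems unlikely to cost more than the peak price. We ask how large the constant really is. For most menus exponential growth is unavoidable, and for the menu of [1] the growth is doubly exponential.

### 1.1 Related works

#### 1.1.1 Lipschitz Bounds in Dynamic Programming

The bound in [1, Theorem 3] follows Hinderer's recursion [2]. Complexity bounds for dual dynamic programming also depend on Lipschitz constants [3, 4]. In particular, Leclère [4] treats constants that are independent of the horizon, or grow linearly under a recourse assumption. Without such an assumption, future requirements induce constraints on present decisions [5]. We measure the effect of these induced constraints for a fixed menu, where the state dimension is fixed and the dynamics have coefficients $0,\pm1$.

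#### 1.1.2 Scheduling and Pricing of Deferrable Loads

Bitar and Xu [6] price deadline-differentiated loads, and Nayyar et al. [7] study duration-differentiated loads. With known arrivals, the feasible load profiles form a generalized polymatroid [8]. With rate limits and unknown arrivals, no online rule schedules every feasible instance [9], although a partial priority order is available [10]. We are not aware of an earlier lower bound on marginal costs in this model that grows with the horizon.

### 1.2 Our Contribution

1. We classify the menus by whether the Lipschitz constant is bounded, linear, or at least exponential in $T$.
2. We prove a doubly exponential lower bound for $M\ge3$, $N\ge6$, and an upper bound of the same form. Hence the constant derived in [1] is not valid on the set of feasible states, although Lipschitz continuity itself holds there.
3. We show that one-sided bands give at most single exponential growth, and that this growth occurs.

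Our linear upper bounds use a lattice argument familiar from $L^\natural$-convexity in inventory theory [11]. The doubly exponential construction uses one future twice, once for each outcome of a coin. This resembles the reuse of a formula under a universal quantifier in [12].

### 1.3 Outline of the Paper

Section 2 gives the model and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 works through a small example, and Section 7 concludes.

### 1.4 Notations

For a vector $u$, $|u|$ is the sum of its coordinates and $\operatorname{osc}u=\max_i u_i-\min_i u_i$. The domain of a function is the set where it is finite. Lipschitz constants are taken on the domain, in the $\ell_1$ norm. Implied constants may depend on $M$ and $N$.

## 2 Problem Formulation

One unit of energy is the amount a vehicle can draw in one slot. For $M\le N$, the menu is
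$$\mathcal B=\{(m,n):1\le m\le M,\ m\le n\le N\}.$$
A vehicle of type $(m,n)$ needs $m$ units within $n$ slots, counting the current one. It is *flexible* if $m<n$ and *rigid* otherwise.

For each slot $s=1,\dots,T$, an instance specifies:

- a price $c_s\in[0,1]$;
- a floor and a ceiling $0\le d_s^1\le d_s^2\le\infty$;
- an arrival vector $w_s\in\mathbb N^{\mathcal B}$.

All arrival counts are bounded and mutually independent. The price is common to all vehicles, as in the experiments of [1].

### 2.1 State of the System

The state $x\in\mathbb R_+^{\mathcal B}$ records the mass of each remaining type, after the current arrivals. An action $u$ records the masses charged. It belongs to
$$U(x)=\{u:0\le u\le x,\ u_{n,n}=x_{n,n}\text{ for all rigid types}\}.$$
The *carry-over* to the next slot is
$$f(x,u)_{m,n}=x_{m,n+1}-u_{m,n+1}+u_{m+1,n+1},$$
where coordinates outside $\mathcal B$ are zero.

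### 2.2 Performance Index

Put $V_{T+1}=0$ and
$$v_s(x)=\min\{c_s|u|+V_{s+1}(f(x,u)):u\in U(x),\ d_s^1\le|u|\le d_s^2\},\qquad V_s(z)=\mathbb E\,v_s(z+w_s).$$
An empty minimum is $+\infty$. These functions are convex and polyhedral. Define
$$L_{M,N}(T)=\sup\operatorname{Lip}(v_1),$$
where the supremum is over instances of horizon $T$. Appending free, unconstrained slots shows that it is nondecreasing in $T$.

**Remark 1.** The state in [1] lists categories, each with $y$ vehicles, remaining energy $z$, and $n$ slots left. Write $z=ky+\theta$ with $0\le\theta<y$, and replace the category by mass $\theta$ of type $(k+1,n)$ and mass $y-\theta$ of type $(k,n)$.

A schedule for these masses sums to a schedule for the category. Conversely, place the masses on a circle of length $y$, beginning with the mass $\theta$, and serve consecutive arcs whose lengths are the category's allocations. Each point is served as often as required, and at most once per slot. This is McNaughton's wrap-around rule [13].

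Both conversions are causal, so the values agree. The change of state is Lipschitz, and every integer $x$ is a state of [1] consisting of fresh arrivals. Our growth rates therefore hold in either description.

### 2.3 Key Challenges

The argument in [1] replaces an optimal action at $x$ by a nearby admissible action at a nearby state. That action may leave a carry-over outside $\operatorname{dom}V_{s+1}$. We must therefore follow the facets of these domains as well as the slopes of the value functions.

## 3 Main Results

**Theorem 1.** *Fix $M\le N$.*

1. *If $N\le2$ or $(M,N)=(1,3)$, then $L_{M,N}(T)=\Theta(1)$.*
2. *If $M=1$ and $N\ge4$, or $M\ge2$ and $N=3$, then $L_{M,N}(T)=\Theta(T)$.*
3. *If $M\ge2$ and $N\ge4$, then $L_{M,N}(T)\ge2^{\lfloor T/4\rfloor}-1$.*

**Theorem 2.** *If $M\ge3$ and $N\ge6$, then $L_{M,N}(T)=2^{2^{\Theta(T)}}$.*

*More precisely, let $A_0=0$ and $A_{k+1}=(A_k+1)^2$. For every $k$ there are an instance with $T=9k+4$ and prices $(1,0,\dots,0)$, and an integer state $x$, such that*
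$$v_1(x)-v_1(x+e_{1,4})=A_k,$$
*with both values finite. The only randomness consists of $2k$ fair coins, each determining a number of arrivals of type $(1,1)$.*

**Theorem 3.** *Over instances with only ceilings, or only floors, the worst-case Lipschitz constant is $2^{O(T)}$. It is $2^{\Theta(T)}$ with only floors if $M\ge2$, $N\ge4$, and with only ceilings if $M\ge3$, $N\ge4$.*

**Remark 2.** Uncertainty is essential. For deterministic arrivals, assign a multiplier $\mu_s$ to the load in slot $s$. The dual objective is the cost to the vehicles of their cheapest slots under $\mu$, plus $\sum_s\min_{p\in[d_s^1,d_s^2]}(c_s-\mu_s)p$. Its breakpoints lie on the hyperplanes $\mu_s=\mu_t$, $\mu_s=c_s$ and $\mu_s=0$. A finite maximum is attained at a vertex of this arrangement, hence in $[0,1]^T$. Thus $\operatorname{Lip}(v_1)\le M$.

## 4 Upper Bounds for Value Functions

### 4.1 General Menus

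A polyhedron has *height at most $H$* if it is described by inequalities whose coefficients are integers of absolute value at most $H$. The right-hand sides are arbitrary.

We use the sensitivity theorem of [14], with zero objective. Let $A$ be an integer matrix with $n$ columns and all subdeterminants bounded by $\Delta$ in absolute value. If $Au\le b$ and the system $Au'\le b'$ is feasible, then the latter has a solution with $\|u-u'\|_\infty\le n\Delta\|b-b'\|_\infty$.

**Lemma 1.** *Suppose the carry-overs in $\operatorname{dom}V_{s+1}$ form a polyhedron of height at most $H$, on which $V_{s+1}$ is $L$-Lipschitz. Then $v_s$ and $V_s$ have domains of height at most $(2H)^C$, and Lipschitz constants at most $(2H)^C(1+L)$. Here $C$ depends only on the menu.*

*Proof.* The pairs $(x,u)$ of finite cost form a polyhedron of height at most $2H$. Fourier–Motzkin elimination of one variable takes height $H'$ to at most $2H'^2$, and the number of action variables is fixed. This bounds the height of $\operatorname{dom}v_s$.

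For $x,x'$ in that domain, the sensitivity theorem gives a finite-cost action at $x'$ within distance $(2H)^{O(1)}\|x-x'\|_1$ of an optimal action at $x$. This bounds $\operatorname{Lip}(v_s)$. Finally, $V_s$ is a finite average of translates of $v_s$ and inherits both bounds. ∎

Iterating the lemma gives $L_{M,N}(T)\le2^{2^{O(T)}}$, the upper bound in Theorem 2.

Now suppose there are only ceilings. A state is feasible exactly when the scenario with all arrival counts maximal can be scheduled. That scenario has positive probability by independence, and its schedule serves every other scenario if absent vehicles are omitted. By max-flow min-cut, the condition is
$$\sum_{\text{vehicles}}\bigl(m-\#(\text{window}\setminus S)\bigr)^+\le\sum_{t\in S}d_t^2\qquad\text{for all }S\subseteq\{s,\dots,T\},$$
where the sum is weighted by mass.

With only floors, use the minimal scenario and charge additional vehicles immediately. The condition becomes $\sum\min\{m,\#(\text{window}\cap S)\}\ge\sum_{t\in S}d_t^1$.

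In both cases every domain has height at most $M$. Lemma 1 then gives the upper bound in Theorem 3.

### 4.2 Menus with $M=1$ or $N=3$

A *difference constraint* bounds the difference of two variables by a constant.

**Lemma 2.** *Let $(\xi,\eta)$ and $(\tilde\xi,\hat\eta)$ solve a system of difference constraints, with $\alpha\le\tilde\xi_i-\xi_i\le\beta$ for all $i$. Then there is a solution $(\tilde\xi,\tilde\eta)$ with $\alpha\le\tilde\eta_j-\eta_j\le\beta$ for all $j$.*

*Proof.* Take the coordinatewise median of the solutions $(\xi,\eta)+\alpha$, $(\tilde\xi,\hat\eta)$ and $(\xi,\eta)+\beta$. The median is monotone and commutes with adding constants, so it preserves difference constraints. ∎

Below, each $\star$ denotes a constant that may depend on the instance and the current arrivals, but not on the carry-over. We encode the carry-over by a vector $\xi$, defined up to a common additive constant, and show that the cost-to-go satisfies
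$$G_s(\xi)=\mathbb E\min_\eta\{c_sp+G_{s+1}(\eta)\}.\tag{1}$$
The minimum will be subject to difference constraints in $(\xi,\eta)$, or in $(-\xi,\eta)$. The load $p$ will be a difference of two of these variables plus $\star$.

*The case $M=1$.* Put $\xi_j=\xi_0+\sum_{n\le j}z_{1,n}$ for $j<N$, and $\xi_N=\xi_{N-1}$. Let $k_j$ be the number of arrivals with $n\le j$. Normalize the next code by $\eta_0=\xi_0+p$. Every action gives a nondecreasing $\eta$ with
$$d_s^1\le\eta_0-\xi_0\le d_s^2,\qquad\eta_j\ge\xi_{j+1}+k_{j+1}\quad(0\le j<N),$$
and equality for $j=N-1$.

Conversely, given such an $\eta$, charging earliest deadlines first with load $\eta_0-\xi_0$ produces the code $\max\{\eta_0,\xi_{j+1}+k_{j+1}\}\le\eta_j$. Thus $\eta$ describes the same remaining mass with deadlines no later, which cannot be cheaper. This proves (1).

*The case $N=3$.* The carry-over must draw a total $E$ in two slots, and may draw any amount in an interval $[a,b]$ in the first. Use the code $\xi=(0,a,b,E)$. We allow all $0\le a\le b\le E$, interpreted as rigid loads $a$ and $E-b$ together with mass $b-a$ of type $(1,2)$. Narrowing $[a,b]$ cannot lower the cost.

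After the arrivals, the rigid loads in the three slots are $r_1=a+\star$, $r_2=E-b+\star$ and $r_3=\star$. Also $x_{1,2}=b-a+\star$, while $x_{2,3}$ and $x_{1,3}$ are constants. For a given flexible load $y=p-r_1$, charging in the order $(2,3),(1,2),(1,3)$ minimizes both of the next rigid loads, giving
$$a'=r_2+(x_{2,3}+x_{1,2}-y)^+,\qquad E'-b'=r_3+(x_{2,3}-y)^+,$$
where $E'=E-p+\star$. Allowing all narrower intervals leaves the minimum unchanged. The resulting constraints are
$$a'\ge\max\{E-b+\star,\ E'+\star\},\qquad b'\le\min\{E-a+\star,\ E'+\star\},$$
$$E-b+\star\le E'\le E-a+\star,\qquad\star\le E-E'\le\star,\qquad0\le a'\le b'\le E'.$$
These are difference constraints in $E-\xi$ and $\eta=(0,a',b',E')$, which proves (1).

Elimination of variables and intersection preserve difference constraints. By induction, every $\operatorname{dom}G_s$ is therefore described by them. Apply Lemma 2 to (1), including the constraints for $\operatorname{dom}G_{s+1}$. The change in $p$ and the oscillation of the change in $\eta$ are both at most $\operatorname{osc}(\tilde\xi-\xi)$. Hence
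$$G_s(\tilde\xi)-G_s(\xi)\le(T-s+1)\operatorname{osc}(\tilde\xi-\xi).$$
The domains have bounded height, so one application of Lemma 1 in the first slot gives $L_{M,N}(T)=O(T)$.

### 4.3 Menus with Bounded Marginal Costs

Let $N\le2$ or $(M,N)=(1,3)$. The carry-over consists of $a=z_{1,1}$ and $g=z_{1,2}$, with $g=0$ if $N\le2$. We prove by backward induction that, on the domain,
$$\Delta V_s\le(\Delta a)^++(\Delta g)^+.\tag{2}$$

Fix the arrivals. Under earliest deadline first, the next carry-over is determined by its total mass $E'$, with $g'=\min\{E',w_{s,(1,3)}\}$ and $a'=E'-g'$. Its cost $G(E')$ is the minimum of $V_{s+1}$ over carry-overs of mass $E'$ with $g'\le w_{s,(1,3)}$, so $G$ is convex. Both $a'$ and $g'$ are nondecreasing in $E'$, so the induction hypothesis gives $\Delta G\le(\Delta E')^+$.

Every constraint on $E'$ compares it with $\star$, $g+\star$ or $a+g+\star$. By Lemma 2, we may choose $\Delta E'$ in the convex hull of $0$, $\Delta g$ and $\Delta a+\Delta g$. The cost then increases by at most
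$$c_s(\Delta a+\Delta g-\Delta E')+(\Delta E')^+.$$
This expression is convex in $\Delta E'$ and obeys the bound (2) at each of the three points. Taking expectations proves (2).

Lemma 1 now gives $L_{M,N}(T)=O(1)$. Taking $c_1=1$ and no band gives $L_{M,N}(T)\ge1$. This proves Theorem 1(1).

## 5 Proofs of the Lower Bounds

We build instances backward in time and keep track of the value function near one point.

### 5.1 Price Tables

Write a linear function of the state as
$$\langle\pi,x\rangle=\sum_{(m,n)\in\mathcal B}x_{m,n}(\pi_{1,n}+\dots+\pi_{m,n}).$$
We call $\pi$ a *table*. Its entry $(m,n)$, the $m$th entry of row $n$, is the price of the $m$th unit of a vehicle with $n$ slots left. An entry of absolute value $S$ forces a Lipschitz constant of at least $S/2$, and at least $S$ if $m=1$.

For a flexible type $j=(m,n)$, put $\pi[j]=\pi_{m,n-1}$. These *usable* entries are exactly those in rows $1,\dots,N-1$. Define the table $I_\mu\pi$ by
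$$\langle I_\mu\pi,x\rangle=\min_{u\in U(x)}\{\mu|u|+\langle\pi,f(x,u)\rangle\}.\tag{3}$$
The coefficient of $u_j$ is $\mu-\pi[j]$. The minimizers, which we call *greedy*, charge type $j$ fully if $\pi[j]>\mu$ and not at all if $\pi[j]<\mu$. The table $I_\mu\pi$ is continuous in $(\mu,\pi)$.

If the rows of $\pi$ are nondecreasing, a vehicle of type $(m,n)$ pays the $m$ smallest numbers among $\mu$ and row $n-1$. This gives the rule used in all our computations:

> Row $n$ of $I_\mu\pi$ is row $n-1$ of $\pi$ with $\mu$ inserted in order, cut to $M$ entries.

We separate rows by semicolons and display only the leading rows and entries needed. For example, the tables $\kappa_\ell^\pm=I_{\pm1}^\ell0$ include
$$\kappa_1^+=(1;\ 0,1;\ 0,0,1),\qquad\kappa_1^-=(-1;\ -1,0;\ -1,0,0),\qquad\kappa_2^\pm=\pm(1;\ 1,1).$$

### 5.2 Prepending Slots

We allow rational arrival counts, which can be made integral by scaling. Given tables $\pi,\rho^1,\dots,\rho^r$, let $\varphi(h)=\langle\pi,h\rangle$ if $\langle\rho^i,h\rangle\le0$ for all $i$, and $\varphi(h)=\infty$ otherwise. We call the $\rho^i$ *walls*.

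We say that $[\pi\mid\rho^1,\dots,\rho^r]$ is *realized* by a rational instance if all coordinates of $w_1$ are surely positive, $V_1(0)$ is finite, and
$$V_1(h)=V_1(0)+\varphi(h)\qquad\text{for all small }h\in\mathbb R^{\mathcal B}.$$
The zero table with no walls is realized by the empty instance, by convention.

**Lemma 3.** *Suppose $\varphi$ is realized, $z^0$ is rational and $Z$ is bounded. Then some instance of the same length has $V_1(z)=\mathrm{const}+\varphi(z-z^0)$ on $Z$.*

*Proof.* Multiply all counts and bands by a large integer $\lambda$. This replaces $V_1(h)$ by $\lambda V_1(h/\lambda)$, and $\varphi$ is positively homogeneous. Then subtract $z^0$ from the first arrivals, which remain positive. ∎

When prepending a slot, we may thus take the continuation cost to be $\varphi(z-z^0)$ on all relevant carry-overs, for any rational $z^0$ we choose.

**Lemma 4.** *Each of the following operations is achieved by prepending one deterministic slot. All numbers are rational and $\tau>0$.*

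- *(a) From $[\pi]$ to $[I_\mu\pi]$, if $\mu\in[0,1]$ or $\mu$ is a usable entry of $\pi$.*
- *(b) From $[\pi\mid\rho]$ to $[I_\mu\sigma]$, where $\sigma=\pi+\tau\rho$. This requires either $\sigma[j]=\mu\in[0,1]$ with $\rho[j]\ne0$, or $\sigma[j]=\sigma[j']=\mu$ with $\rho[j]\ne\rho[j']$.*
- *(c) From $[0\mid\rho]$ to $[0\mid I_\mu\rho]$, if $\mu=0$ or $\mu$ is a usable entry of $\rho$.*
- *(d) From $[0\mid\rho,\rho']$ to $[0\mid I_0\sigma]$, where $\sigma=\rho+\tau\rho'$, if $\sigma[j]=0$ and $\rho[j]\ne0$ for some $j$.*

*In (a) and (b), the new slot has a ceiling only if $\mu>1$, and a floor only if $\mu<0$. In (c) and (d), its price is zero.*

*Proof.* Put $\sigma=\pi$ in (a), $\sigma=\rho$ in (c), and $\mu=0$ in (d). Take any rational $x>0$ as the arrival vector. Let $u^0$ be greedy for $(\mu,\sigma)$, charging half of every tied type, and put $z^0=f(x,u^0)$.

In (a) and (b), let the price $c$ be the point of $[0,1]$ nearest to $\mu$. Otherwise let $c=0$. Impose the ceiling $|u^0|$ if $\mu>c$, and the floor $|u^0|$ if $\mu<c$.

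For $u\in U(x+h)$, write $\Delta p=|u|-|u^0|$ and $\Delta z=f(x+h,u)-z^0$. The band constraint is $(\mu-c)\Delta p\le0$. By (3),
$$\mu\Delta p+\langle\sigma,\Delta z\rangle\ge\langle I_\mu\sigma,h\rangle,\tag{4}$$
with equality for greedy $u$. For small $h$, tied coordinates can be adjusted in either direction while $u$ remains greedy. Increasing $u_j$ changes $(\Delta p,\langle\rho,\Delta z\rangle)$ at the rate $(1,-\rho[j])$.

In (a) and (b), the cost change $c\Delta p+\langle\pi,\Delta z\rangle$ of a feasible action is at least the left side of (4). The hypotheses let us adjust tied coordinates by $O(\|h\|)$ so that $(\mu-c)\Delta p=0$ and, in (b), $\langle\rho,\Delta z\rangle=0$. The resulting action is feasible and attains the bound.

In (c) and (d), feasibility makes the left side of (4) nonpositive, so $\langle I_\mu\sigma,h\rangle\le0$ is necessary. Conversely, suppose this inequality holds. Choose a greedy action with $\mu\Delta p=0$ in (c), or with $\langle\rho,\Delta z\rangle=0$ in (d). Equality in (4) gives the remaining constraint. ∎

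A rare event adds a wall while barely changing the slope.

**Lemma 5.** *Let $\ell\in\{1,2\}$ with $\ell\le M$. Suppose $\pi'=I_{\mu_1}\cdots I_{\mu_\ell}\pi$ is obtained from a realized $[\pi]$ by Lemma 4(a).*

*If all $\mu_i\le1$, then $[\pi''\mid\kappa_\ell^+]$ is realized in the same number of slots as $[\pi']$, with $\pi''$ arbitrarily close to $\pi'$ and no new floors. If all $\mu_i\ge0$, the same holds for $\kappa_\ell^-$, with no new ceilings.*

The proof is in Appendix A. The next operation turns one wall into two.

**Lemma 6.** *Suppose $[0\mid\rho]$ is realized with zero prices, and $b>0$ is a usable entry of $\rho$. One further slot, with zero price and one fair coin, can realize:*

- *(a) $[0\mid I_b\rho,\kappa_1^-]$;*
- *(b) $[0\mid I_b\rho,I_a\rho]$, if $a<0$ is also a usable entry.*

*Proof.* Let $\rho[j]=b$ and, in (b), $\rho[j']=a$. For $x>0$, let $u^b$ be greedy for $(b,\rho)$ with ties halved. Define $u^a$ in the same way in (b), and put $u^a=x$ in (a). The quantity
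$$\langle\rho,f(x,u^a)-f(x,u^b)\rangle$$
is linear in $x$. The coefficient of $x_j$ is $-b/2<0$, and in (b) the coefficient of $x_{j'}$ is $-a/2>0$. Choose a rational $x>0$ that makes the quantity negative in (a) and zero in (b). Put $z^0=f(x,u^b)$.

Let the arrivals be $x$, together with $K$ further vehicles of type $(1,1)$ on heads. Use the band $[\,|u^a|,\ |u^b|+K\,]$ with $K>|x|+1$.

On heads, the floor is slack. The proof of Lemma 4(c) shows that a small perturbation $h$ is feasible exactly when $\langle I_b\rho,h\rangle\le0$.

On tails, the ceiling is slack. In (b), the point $f(x,u^a)$ lies on the same bounding hyperplane as $z^0$, so the same proof gives the condition $\langle I_a\rho,h\rangle\le0$. In (a), charging every vehicle satisfies the future wall strictly. The only condition is then $|x+h|\ge|x|$, which is $\langle\kappa_1^-,h\rangle\le0$.

Both outcomes must be feasible, and all costs are zero. ∎

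### 5.3 Proof of Theorems 1 and 3

Each cycle below applies Lemma 5 and then Lemma 4(b). We compute with $\pi'$ in place of $\pi''$.

To justify this, note that every $\mu$ is either a constant in $[0,1]$ or the entry at a specified position. Every $\tau$ solves a specified linear equation with nonzero coefficient. These choices and all the operations are continuous in the table. The inequalities required of $\tau$ and of the nonconstant $\mu$ hold strictly. Hence each displayed output is a limit of realized tables, which suffices because $\operatorname{Lip}(v_1)\ge\operatorname{Lip}(V_1)$.

**Linear growth for $M=1$, $N\ge4$.** Suppose $-S\le0$ is a usable entry of $\pi$. Lemma 4(a) followed by Lemma 5 gives $I_1I_{-S}\pi=(1;\ -S)$ with the wall $\kappa_1^-$. Taking $\tau=1$ and $\mu=0$ at entry $(1,1)$ gives
$$\sigma=(0;\ -S-1),\qquad I_0\sigma=(0;\ 0;\ -S-1).$$
Starting from $S=0$, each three slots increase $S$ by one.

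**Linear growth for $M\ge2$, $N=3$.** Lemma 5 with $\ell=2$ gives $I_1I_{-S}\pi=(1;\ -S,1)$ with the wall $\kappa_2^+$. Take $\tau=S+1$ and $\mu=1$ at entry $(1,2)$:
$$\sigma=(S+2;\ 1,S+2),\qquad I_1\sigma=(1;\ 1,S+2).$$
Next, Lemma 5 with $I_0I_{S+2}$ gives $(0;\ 0,S+2)$ with the wall $\kappa_2^-$. Take $\tau=S+2$ and $\mu=0$ at entry $(2,2)$:
$$\sigma=(-S-2;\ -S-2,0),\qquad I_0\sigma=(0;\ -S-2,0).$$
Each six slots increase $S$ by two. With Section 4.2, this proves Theorem 1(2).

**Doubling with floors for $M\ge2$, $N\ge4$.** Insert $-S$ twice and apply Lemma 5 with $\mu_1=1$. This gives $(1;\ -S,1;\ -S,-S)$ with the wall $\kappa_1^-$. For $\tau=S+1$,
$$\sigma=(-S;\ -2S-1,1;\ -2S-1,-S).$$
Entries $(1,1)$ and $(2,3)$ both equal $-S$, and the wall has the distinct entries $-1$ and $0$ there. Lemma 4(b) gives
$$I_{-S}\sigma=(-S;\ -S,-S;\ -2S-1,-S).$$
Four slots thus replace $S$ by $2S+1$, without any ceiling. Starting from $S=0$ proves Theorem 1(3) and the floor case of Theorem 3.

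**Doubling with ceilings for $M\ge3$, $N\ge4$.** Let $S=1$, or let $S\ge1$ be a usable entry. Insert $S$ twice and apply Lemma 5 with $\mu_1=0$. This gives $(0;\ 0,S;\ 0,S,S)$ with the wall $\kappa_1^+$. Taking $\tau=S$ ties the same two entries, and
$$\sigma=(S;\ 0,2S;\ 0,S,2S),\qquad I_S\sigma=(S;\ S,S;\ 0,S,2S).$$
Four slots double $S$, without any floor. This completes the proof of Theorem 3. ∎

### 5.4 Proof of Theorem 2

This construction is exact and uses zero prices until its last step. For $A\ge0$, say that a wall has *form $A$* if its rows are nondecreasing and it begins
$$(0;\ 0,0;\ -A,0,1).$$
A single slot whose ceiling equals its rigid load realizes $[0\mid\kappa_1^+]$. Inserting $0$ twice by Lemma 4(c) gives a wall of form $0$, in three slots.

We now pass from form $A$ to form $(A+1)^2$ in nine slots. Only the first three entries of rows $1,\dots,5$ are used, and these are usable because $M\ge3$ and $N\ge6$.

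*Steps 1–3.* By Lemma 4(c), insert $1$ from entry $(3,3)$, then $-A$ from entry $(1,4)$, then $-A$ from entry $(1,1)$. The successive walls are
$$(1;\ 0,1;\ 0,0,1;\ -A,0,1),$$
$$(-A;\ -A,1;\ -A,0,1),$$
$$(-A;\ -A,-A;\ -A,-A,1).$$

*Step 4.* Lemma 6(a), with $b=1$ from entry $(3,3)$, gives the walls $(1;\ -A,1;\ -A,-A,1)$ and $\kappa_1^-$.

*Step 5.* Their sum is $(0;\ -A-1,1;\ -A-1,-A,1)$. Lemma 4(d) at entry $(1,1)$ gives
$$(0;\ 0,0;\ -A-1,0,1;\ -A-1,-A,0).$$

*Steps 6–7.* Insert $1$ from entry $(3,3)$, then $-A$ from entry $(2,5)$:
$$(1;\ 0,1;\ 0,0,1;\ -A-1,0,1;\ -A-1,-A,0),$$
$$(-A;\ -A,1;\ -A,0,1;\ -A,0,0;\ -A-1,-A,0).$$

*Step 8.* Apply Lemma 6(b), with $a=-A-1$ from entry $(1,5)$ and $b=1$ from entry $(2,2)$. The two walls begin
$$\rho=(-A-1;\ -A-1,-A),\qquad\rho'=(1;\ -A,1).$$

*Step 9.* We have
$$\rho+(A+1)\rho'=(0;\ -(A+1)^2,1).$$
Lemma 4(d) at entry $(1,1)$ gives a wall of form $(A+1)^2$.

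After $k$ cycles we have a wall $\rho$ of form $A_k$, realized in $9k+3$ slots with $2k$ coins. Apply Lemma 4(b) with $\pi=0$, $\tau=1$ and $\mu=1$ at entry $(3,3)$. The new first slot has price $1$, and near its arrival vector $v_1$ is affine with table $I_1\rho$. Entry $(1,4)$ of this table is $-A_k$.

Scale the instance until all counts are integers and this neighborhood contains the perturbation $e_{1,4}$. This gives the claimed identity. Since $A_2=4$ and $A_{k+1}\ge A_k^2$, we have $A_k\ge2^{2^{k-1}}$ for $k\ge2$. The upper bound was proved in Section 4.1. ∎

## 6 Numerical Example

The first doubling already occurs with five parked vehicles. Take prices $(0,0,1,1)$, ceilings $(3,5,\infty,\infty)$ and no floors. Initially there are two vehicles of type $(1,2)$, two of type $(2,4)$ and one of type $(2,3)$. With probability $q\in(0,1)$, a surge of three vehicles of type $(1,1)$ arrives in slot 2.

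Charge the three vehicles with $m=2$ in slot 1. The cost is then $0$ without the surge and $3$ with it. Both are optimal, since the surge leaves only five free units for a demand of eight.

Now change the request $(2,3)$ to $(3,3)$. This vehicle must charge in slot 2. To survive the surge, the operator must serve one $(1,2)$ vehicle in slot 1, which displaces a $(2,4)$ vehicle into a paid slot. The optimal costs become $2$ without the surge and $4$ with it.

The extra unit therefore costs $2(1-q)+4q-3q=2-q$, although no price exceeds $1$.

## 7 Conclusion

The worst-case marginal cost in stochastic EV charging grows polynomially with the horizon exactly when $M=1$ or $N\le3$. For every other menu it grows at least exponentially. For $M\ge3$ and $N\ge6$, a two-sided band makes it doubly exponential.

The extremal fleets are very large, necessarily so because cost never exceeds total energy. Our bounds thus concern constants that are uniform in fleet size, as in [1], and do not describe typical instances. For two-sided bands, the menus of Theorem 1(3) with $M=2$ or $N\le5$ remain between single and double exponential growth.

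## Appendix A: Proof of Lemma 5

Start from the instance realizing $[\pi']$, with first arrival vector $x>0$. By our use of Lemma 3, the continuation after slot $\ell$ is finite on every carry-over reachable from states near $x$, whatever actions are taken.

Suppose all $\mu_i\le1$, so the first $\ell$ slots have no ceilings. Consider a schedule, ignoring the bands, that gives every vehicle the least possible energy during these slots. If $\ell=2$, let it split the initial $(1,2)$ vehicles equally between the two slots. Denote its loads by $p_1,\dots,p_\ell$.

With probability $q$, add $K$ vehicles of type $(\ell,\ell)$ to the first arrivals, and impose the ceilings $p_i+K$. Take $K$ large. Without the additional vehicles, the ceilings are slack and the local table remains $\pi'$. With them, the floors are slack, and the other vehicles must stay within the loads $p_i$.

At $x+h$, the least total energy of those other vehicles during the first $\ell$ slots is $\sum_ip_i+\langle\kappa_\ell^+,h\rangle$. Thus $\langle\kappa_\ell^+,h\rangle\le0$ is necessary. It is sufficient for small $h$, because when $\ell=2$ the $(1,2)$ vehicles can move load in either direction between the slots.

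Suppose instead that all $\mu_i\ge0$, so these slots have no floors. Define $p_i$ using the greatest possible energy. Add the $K$ vehicles with probability $1-q$, raise the existing ceilings in these slots by $K$, and impose the floors $p_i$. When the vehicles are present, the floors are slack and the table is $\pi'$. When they are absent, the ceilings are slack, and the same argument gives the condition $\langle\kappa_\ell^-,h\rangle\le0$.

In either case, the value in the rare scenario is locally a maximum of finitely many affine functions on a half-space. Move $x$ slightly to a generic rational point of the bounding hyperplane. All pieces active there agree on the hyperplane, so one of them dominates on the half-space nearby. Its table $\pi^*$ does not depend on $q$. We have therefore realized the required wall with
$$\pi''=(1-q)\pi'+q\pi^*,$$
which tends to $\pi'$ as $q\to0$. ∎
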